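\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf\large A SHORT PROOF OF THE VALIDITY OF THE MOVING BLOCK BOOTSTRAP IN DYNAMIC PANELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When regressors respond to past shocks and the two dimensions of a panel are comparable, the within-group estimator has a bias of the same order as its standard error. Higgins and Jochmans proved that the moving block bootstrap nevertheless estimates its distribution consistently. We give a short proof of their theorem, under their assumptions and for any number of regressors. The argument holds the bootstrap draw fixed, rather than the data, so that the units remain independent. The bootstrap estimator is then a weighted within-group estimator, whose bias is proportional to the mean square of its weights. That mean square is one for the original sample and tends to two for a resample. The difference between the two estimators therefore has the same bias as the original one.
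\end{abstract}

\section{Introduction}

Removing fixed effects by subtracting time averages makes the regressor of each period depend on the whole history of its unit. When there is feedback from outcomes to regressors, this biases least squares \citep{Nickell1981}. In a panel with $n$ units and $m$ periods the bias is of order $1/m$, and so it shifts the limit distribution whenever $n/m$ has a positive limit \citep{HahnKuersteiner2002}.

A bootstrap can be valid in this regime only if it reproduces the shift. \citet{GoncalvesKaffo2015} and \citet{HigginsJochmans2024} achieve this by simulating from a fitted model, an autoregression in the first case and a likelihood in the second. \citet{HigginsJochmans2025} showed that the dynamics need not be modeled. The moving block bootstrap of \citet{Kunsch1989}, applied to whole cross-sections, is consistent for the distribution of the within-group estimator as long as the block length diverges and is $o(m)$. Earlier, \citet{Goncalves2011} had justified the same scheme when the bias is negligible. More recently, \citet{GongKim2026} have obtained a related result for a block wild bootstrap with interactive effects and strictly exogenous regressors.

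The only proof of the theorem of \citet{HigginsJochmans2025} that we know of is their own, and it is long. It conditions on the data. Because all units share the same blocks, they are dependent under this conditioning, and products involving different units have to be controlled. The proof, written for a scalar regressor, splits the denominator of the bootstrap estimator into five terms, its bias into six, and its variance into four. It also calls on a moment inequality and a central limit theorem for mixing sequences, and on the Berry--Esseen bound. Economical arguments exist for the block bootstrap of a sample mean \citep{TewesPolitisNordman2019}, but the bias here is a quadratic function of a growing number of sample means.

In this paper we condition on the bootstrap draw instead. A resample is then the original panel with fixed weights on its periods, and the units are still independent. A single expansion, obtained from Chebyshev's inequality, covers both the original estimator and its bootstrap counterpart. Normality follows from Lyapunov's theorem for independent variables. The resampling scheme enters only through a calculation about overlapping intervals in which the data play no part. We never compute a bootstrap mean or variance of the data, and the only result on mixing that we quote is Davydov's covariance inequality.

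Several of the ingredients are borrowed. Viewing a resample as a vector of weights goes back to \citet{Efron1979}, and serially dependent weights underlie the methods of \citet{Shao2010} and \citet{SenguptaShaoWang2015}. \citet{CsorgoMartsynyukNasari2014} condition on the weights to study the bootstrapped $t$-statistic with independent data. To return to a statement that is conditional on the data we use two independent draws. This device is due to \citet{Hoeffding1952}, and \citet{BucherKojadinovic2019} develop it for the bootstrap in general. What we add is the expansion of the weighted within-group estimator, and the observation that it reduces the theorem to elementary properties of the resampling counts.

Section~\ref{sec:model} sets out the model and the expansion. Section~\ref{sec:boot} states the bootstrap theorem and explains why it holds. Section~\ref{sec:end} comments on the reach of the argument. The Appendix gives the proofs in full; they use no result from \citet{HigginsJochmans2025}.

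\section{Weighted regression with fixed effects}\label{sec:model}

For $1\le i\le n$ and $1\le t\le m$, let
$$
y_{it}=\alpha_i+x_{it}'\beta+\varepsilon_{it},\qquad \E(\varepsilon_{it})=0,\qquad \E(x_{it}\varepsilon_{it})=0,
$$
where the $\alpha_i$ are unknown and $\beta$ has fixed dimension. Put $z_{it}\coloneqq x_{it}-\E(x_{it})$. The three assumptions below are those of \citet{HigginsJochmans2025}. The first restricts tails and dependence.

\begin{assumption}\label{ass:1}
There are constants $r>2$ and $s>4r/(r-2)$ for which the following hold.

\smallskip\noindent
(i) The absolute moments of order $2r$ of $x_{it}$, $\varepsilon_{it}$, and $x_{it}\varepsilon_{it}$ are bounded uniformly in $i$ and $t$.

\smallskip\noindent
(ii) The time series $\{(x_{it},\varepsilon_{it})\}_t$ of the different units are mutually independent.

\smallskip\noindent
(iii) Each series is stationary, and its strong-mixing coefficients $a_i(h)$ obey $\sup_i a_i(h)=O(h^{-s})$.
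\end{assumption}

\noindent
As usual, $a_i(h)$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over events $A$ determined by the series of unit $i$ up to a date $t$ and events $B$ determined by it from date $t+h$ on. The second assumption excludes degenerate limits, and the third fixes the shape of the panel.

\begin{assumption}\label{ass:2}
The matrices
$$
\varSigma_{n,m}\coloneqq\frac1{nm}\sum_{i=1}^n\sum_{t=1}^m\E(z_{it}z_{it}'),
\qquad
\varOmega_{n,m}\coloneqq\mathrm{var}\Big(\frac1{\sqrt{nm}}\sum_{i=1}^n\sum_{t=1}^m z_{it}\varepsilon_{it}\Big)
$$
have finite positive-definite limits, $\varSigma$ and $\varOmega$.
\end{assumption}

\begin{assumption}\label{ass:3}
Both $n$ and $m$ diverge, and $n/m$ has a finite limit $c\ge0$.
\end{assumption}

\noindent
All limits are taken along an arbitrary sequence of sample sizes of this kind.

A \emph{weight} is a real sequence $w=(w_t)_{t\in\mathbb Z}$ that vanishes outside $\{1,\dots,m\}$. For finitely supported sequences define
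$$
\ip{w}{\tilde w}\coloneqq\frac1m\sum_{t\in\mathbb Z}w_t\tilde w_t,\qquad
\norm w^2\coloneqq\ip ww,\qquad (Lw)_t\coloneqq w_{t-1},\qquad \nabla w\coloneqq w-Lw .
$$
A non-random weight, which changes with the sample size, is called \emph{smooth} if
$$
\norm w=O(1)\qquad\text{and}\qquad\norm{\nabla w}\to0 .
$$
The indicator $\iota$ of $\{1,\dots,m\}$ is smooth, since $\norm\iota=1$ and $\norm{\nabla\iota}^2=2/m$.

For a non-negative weight with $\sum_tw_t=m$, let $\bar x_i(w)\coloneqq m^{-1}\sum_tw_tx_{it}$, define $\bar y_i(w)$ likewise, and set
$$
\hat\beta(w)\coloneqq
\Big(\sum_{i,t}w_t(x_{it}-\bar x_i(w))(x_{it}-\bar x_i(w))'\Big)^{-1}
\sum_{i,t}w_t(x_{it}-\bar x_i(w))(y_{it}-\bar y_i(w)).
$$
Any convention may be used when the matrix is singular. The ordinary within-group estimator is $\hat\beta\coloneqq\hat\beta(\iota)$.

To describe the behavior of $\hat\beta(w)$, write $u_i[w]\coloneqq m^{-1/2}\sum_tw_tu_{it}$ for any array $u_{it}$ and any weight $w$, and let
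$$
S(w)\coloneqq\frac1{\sqrt n}\sum_{i=1}^n(z\varepsilon)_i[w],\qquad
b_{n,m}\coloneqq-\frac1n\sum_{i=1}^n\E\big(z_i[\iota]\,\varepsilon_i[\iota]\big),\qquad
d_{n,m}\coloneqq\sqrt{\frac nm}\,\varSigma^{-1}b_{n,m}.
$$
Note that $S(w)$ is linear in $w$ and that $\mathrm{var}(S(\iota))=\varOmega_{n,m}$.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{ass:1}--\ref{ass:3}, $d_{n,m}$ is bounded and the following hold for all smooth weights $w$ and $\tilde w$.

\smallskip\noindent
(a) If $w$ is non-negative and sums to $m$, then
$$
\sqrt{nm}\,(\hat\beta(w)-\beta)=\varSigma^{-1}S(w)+\norm w^2\,d_{n,m}+o_P(1).
$$
(b) If $\norm w\to1$, then $S(w)\overset{L}{\to}N(0,\varOmega)$. If also $\norm{\tilde w}\to1$ and $\ip w{\tilde w}\to0$, then $(S(w),S(\tilde w))$ converges in law to a pair of independent $N(0,\varOmega)$ vectors.
\end{theorem}

\noindent
Taking $w=\iota$ gives
\begin{equation}\label{eq:wg}
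\sqrt{nm}\,(\hat\beta-\beta)-d_{n,m}\overset{L}{\to}N(0,\varUpsilon),\qquad \varUpsilon\coloneqq\varSigma^{-1}\varOmega\varSigma^{-1},
\end{equation}
which recovers Theorem 1 of \citet{HigginsJochmans2025}. Any other weight multiplies the bias by its mean square. For instance, the weight that equals two on the first half of the periods and zero on the second has $\norm w^2=2$. This doubling is the basis of the half-panel jackknife of \citet{DhaeneJochmans2015}, and \citet{Higgins2026} builds tests on such known relations between subsample estimators. We will see that block resampling doubles the bias too.

\section{Block resampling as random weighting}\label{sec:boot}

Let $m=pq$, where $p$ is the number of blocks and $q$ is their length. Draw $\varpi_1,\dots,\varpi_p$ uniformly from $\{0,\dots,m-q\}$, independently of each other and of the data. The $j$th block consists of the cross-sections dated $\varpi_j+1,\dots,\varpi_j+q$, and the bootstrap panel places the $p$ blocks end to end. Write $\hat\beta^*$ for its within-group estimator and $\Prob^*$ for probability given the data. Inequalities between vectors are read coordinate by coordinate.

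\begin{theorem}[Theorem 2 of \citealp{HigginsJochmans2025}]\label{thm:2}
Under Assumptions \ref{ass:1}--\ref{ass:3}, if $q\to\infty$ and $q/m\to0$, then
$$
\sup_v\Big|\Prob^*\big(\sqrt{nm}(\hat\beta^*-\hat\beta)\le v\big)-\Prob\big(\sqrt{nm}(\hat\beta-\beta)\le v\big)\Big|\overset{P}{\to}0 .
$$
\end{theorem}

The link with Theorem~\ref{thm:1} is that the within-group estimator ignores the order of the periods. Let $I_j$ be the indicator of $\{\varpi_j+1,\dots,\varpi_j+q\}$. Then $K\coloneqq I_1+\dots+I_p$ records how often each period is drawn. It is non-negative, it sums to $m$, and
$$
\hat\beta^*=\hat\beta(K).
$$

Lemma~\ref{lem:counts} in the Appendix establishes three properties of these counts. Because the blocks are long, $\norm{\nabla K}$ is small. Because there are many blocks, $\norm{K-\iota}$ is close to one, as the Poisson approximation to each count would suggest. For the same reason, $K-\iota$ is nearly orthogonal to an independent copy of itself.

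Now $K-\iota$ is orthogonal to $\iota$, so $\norm K^2=1+\norm{K-\iota}^2$ is close to two. Applying Theorem~\ref{thm:1} to a typical value $k$ of $K$ and to $\iota$, and subtracting, leaves
$$
\sqrt{nm}\,(\hat\beta(k)-\hat\beta)=\varSigma^{-1}S(k-\iota)+(2-1)\,d_{n,m}+o_P(1).
$$
This has the same bias and the same normal limit as $\sqrt{nm}(\hat\beta-\beta)$. By the third property, two draws produce asymptotically independent statistics. That forces the bootstrap distribution function to be asymptotically non-random, and the theorem follows.

\section{Concluding remarks}\label{sec:end}

The moving block bootstrap reproduces the bias of the within-group estimator because its counts vary slowly and have a mean square close to two. The proof built on this fact gives a little more than Theorem~\ref{thm:2}. It needs only $s>2r/(r-2)$, which is half the mixing exponent in Assumption~\ref{ass:1}. It also covers non-overlapping blocks, where $\varpi_j$ is uniform on $\{0,q,\dots,m-q\}$. There, a block contains a given period, or meets another block, with probability $1/p$, and the proof of Lemma~\ref{lem:counts} is otherwise unchanged.

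Independence across units, which the theorem assumes, is essential to our argument. We have nothing to add on the designs with cross-sectional dependence or time effects that \citet{HigginsJochmans2025} explore by simulation, or on their conjecture for nonlinear models. For the latter, the natural next step would be a nonlinear version of Theorem~\ref{thm:1}, since Lemma~\ref{lem:counts} does not depend on the model.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix}

Below, $C$ is a finite constant that may change from line to line but does not depend on the unit, the dates, or the sample size. We use Davydov's inequality in the following form \citep[Corollary A.2]{HallHeyde1980}. If $X$ and $Y$ are measurable with respect to two sigma algebras with strong-mixing coefficient $a$, and $r_1,r_2>1$ satisfy $1/r_1+1/r_2<1$, then
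$$
|\mathrm{cov}(X,Y)|\le 8\,a^{1-1/r_1-1/r_2}\,(\E|X|^{r_1})^{1/r_1}(\E|Y|^{r_2})^{1/r_2}.
$$

\subsection*{Proof of Theorem \ref{thm:1}}

Serial dependence is dealt with in one lemma. Both of its parts are standard kinds of calculation. Part (a) adapts the fourth-moment bound in \citet[Section 27]{Billingsley1995}, and for part (b) compare \citet{PeligradUtev2006}.

\begin{lemma}\label{lem:moments}
Let $u_{it}$ and $\tilde u_{it}$ be entries, possibly the same, of $(z_{it}',\varepsilon_{it},z_{it}'\varepsilon_{it})$, and let $w$ and $\tilde w$ be smooth. Under Assumption~\ref{ass:1}, uniformly in $i$,

\smallskip\noindent
(a) $\E(u_i[w]^4)=O(1)$;

\smallskip\noindent
(b) $\E(u_i[w]\,\tilde u_i[\tilde w])=\ip w{\tilde w}\,\E(u_i[\iota]\,\tilde u_i[\iota])+o(1)$.
\end{lemma}

\begin{proof}
Drop the index $i$. Put $\theta\coloneqq s(1-2/r)$ and $\rho(h)\coloneqq(1+|h|)^{-\theta/2}$. Since $\theta>2$, both $\rho(h)$ and $|h|\rho(h)^2$ are summable over $\mathbb Z$.

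Every entry has mean zero and a bounded moment of order $2r$. Let $Y$ be a single entry or a product of three entries, dated all at least $h\ge0$ periods after $t$ or all at least $h$ periods before $t$. By H\"older's inequality, $Y$ has a bounded moment of order $2r/3$. Davydov's inequality with $(r_1,r_2)=(2r,2r/3)$, together with $a_i(h)\le C(1+h)^{-s}$, gives
\begin{equation}\label{eq:dav}
|\E(u_tY)|\le C\rho(h)^2 .
\end{equation}

For (a), take $t_1\le t_2\le t_3\le t_4$. Applying \eqref{eq:dav} once to the first factor and once to the last,
$$
|\E(u_{t_1}u_{t_2}u_{t_3}u_{t_4})|\le C\min\{\rho(t_2-t_1),\rho(t_4-t_3)\}^2\le C\rho(t_2-t_1)\,\rho(t_4-t_3).
$$
Expand the fourth power, order the dates at the cost of a factor $4!$, insert this bound, and then drop the ordering. This yields
$$
\E(u[w]^4)\le C\Big(\sum_h\rho(h)\,\frac1m\sum_t|w_tw_{t+h}|\Big)^2\le C\norm w^4,
$$
where the last step is the Cauchy--Schwarz inequality.

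For (b), let $\gamma(h)\coloneqq\E(u_t\tilde u_{t-h})$, so that $\E(u[w]\,\tilde u[\tilde w])=\sum_h\gamma(h)\ip w{L^h\tilde w}$. By the triangle inequality, $\norm{L^h\tilde w-\tilde w}\le|h|\,\norm{\nabla\tilde w}$. Hence, by \eqref{eq:dav},
$$
\Big|\E(u[w]\,\tilde u[\tilde w])-\ip w{\tilde w}\sum_h\gamma(h)\Big|
\le C\,\norm w\,\norm{\nabla\tilde w}\sum_h|h|\rho(h)^2\to0 .
$$
The case $w=\tilde w=\iota$ shows that $\sum_h\gamma(h)=\E(u[\iota]\,\tilde u[\iota])+o(1)$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We begin with (a). Weighted demeaning removes both $\alpha_i$ and $\E(x_{it})$, as neither depends on $t$. Therefore, whenever $\hat\varSigma(w)$ below is invertible,
\begin{equation}\label{eq:identity}
\sqrt{nm}\,(\hat\beta(w)-\beta)=\hat\varSigma(w)^{-1}\Big(S(w)+\sqrt{\frac nm}\;\hat b(w)\Big),
\end{equation}
where
$$
\hat\varSigma(w)\coloneqq\frac1n\sum_{i=1}^n\sum_{t=1}^m\frac{w_t}m\,z_{it}z_{it}'-\frac1{nm}\sum_{i=1}^nz_i[w]\,z_i[w]',
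\qquad
\hat b(w)\coloneqq-\frac1n\sum_{i=1}^nz_i[w]\,\varepsilon_i[w].
$$

By Chebyshev's inequality, an average of $n$ independent terms with uniformly bounded second moments equals its mean plus $o_P(1)$. This applies to the first part of $\hat\varSigma(w)$, because its $i$th term is a convex combination of the matrices $z_{it}z_{it}'$ and $z_{it}$ has bounded fourth moments. Its mean is $\varSigma_{n,m}$, by stationarity. The second part is $O_P(1/m)$ by Lemma~\ref{lem:moments}(a). Thus $\hat\varSigma(w)=\varSigma+o_P(1)$, and $\hat\varSigma(w)$ is invertible with probability tending to one.

The terms of $\hat b(w)$ also have bounded second moments, by Lemma~\ref{lem:moments}(a) and the Cauchy--Schwarz inequality. In particular $b_{n,m}=\E(\hat b(\iota))$ is bounded, and so is $d_{n,m}$. Evaluating the mean of $\hat b(w)$ by Lemma~\ref{lem:moments}(b), we get
$$
\hat b(w)=\norm w^2\,b_{n,m}+o_P(1).
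$$
Finally, $S(w)$ has mean zero and, by independence and Lemma~\ref{lem:moments}(a), bounded variance. As $n/m$ is bounded, substituting into \eqref{eq:identity} proves (a).

For (b), fix vectors $\lambda$ and $\tilde\lambda$. The variables $\lambda'(z\varepsilon)_i[w]+\tilde\lambda'(z\varepsilon)_i[\tilde w]$ are independent across $i$ and have mean zero. By Lemma~\ref{lem:moments}, their fourth moments are bounded and their average variance is
$$
\norm w^2\lambda'\varOmega_{n,m}\lambda+2\ip w{\tilde w}\lambda'\varOmega_{n,m}\tilde\lambda+\norm{\tilde w}^2\tilde\lambda'\varOmega_{n,m}\tilde\lambda+o(1)
\;\to\;\lambda'\varOmega\lambda+\tilde\lambda'\varOmega\tilde\lambda .
$$
Lyapunov's central limit theorem and the Cram\'er--Wold device give the joint limit. The claim for a single weight is the case $\tilde\lambda=0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:2}}

The distance of a pair of weights from the conditions of Theorem~\ref{thm:1}(b) is measured by
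$$
\delta(w,\tilde w)\coloneqq\big|\norm w-1\big|+\big|\norm{\tilde w}-1\big|+|\ip w{\tilde w}|+\norm{\nabla w}+\norm{\nabla\tilde w}.
$$
Let $\tilde K\coloneqq I_{p+1}+\dots+I_{2p}$ be the counts from a second draw, independent of $K$ and of the data.

\begin{lemma}\label{lem:counts}
If $p\to\infty$ and $q\to\infty$, then $\delta(K-\iota,\tilde K-\iota)\overset{P}{\to}0$.
\end{lemma}

\begin{proof}
Put $\mu\coloneqq\E(I_j)$ and $\xi_j\coloneqq I_j-\mu$. A period lies in at most $q$ of the $m-q+1$ possible blocks, so $0\le\mu_t\le1/(p-1)$. Since $\ip{I_j}\iota=\ip\mu\iota=1/p$, both $\ip{I_j}\mu$ and $\norm\mu^2$ lie between $0$ and $1/(p(p-1))$. Consequently, for all $j$ and $l$,
\begin{equation}\label{eq:edge}
\norm{p\mu-\iota}^2=p^2\norm\mu^2-1\le\frac1{p-1},
\qquad
|\ip{\xi_j}{\xi_l}-\ip{I_j}{I_l}|\le\frac2{p(p-1)}.
\end{equation}
By the first bound, and because $\norm{\nabla w}\le2\norm w$ for every $w$, it is enough to show that $\delta(G,\tilde G)=o_P(1)$ for $G\coloneqq K-p\mu=\sum_{j\le p}\xi_j$ and $\tilde G\coloneqq\tilde K-p\mu=\sum_{j>p}\xi_j$.

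The $\xi_j$ are independent with mean zero, and each $I_j$ has two jumps. Hence
$$
\E\norm{\nabla G}^2=p\,\E\norm{\nabla\xi_1}^2\le p\,\E\norm{\nabla I_1}^2=\frac{2p}m=\frac2q\to0 .
$$
Next,
\begin{equation}\label{eq:gram}
\norm G^2=\sum_{j\le p}\norm{\xi_j}^2+2\sum_{j<l\le p}\ip{\xi_j}{\xi_l},
\qquad
\ip G{\tilde G}=\sum_{j\le p<l}\ip{\xi_j}{\xi_l}.
\end{equation}
The first sum is $1+O(1/p)$, by \eqref{eq:edge} and $\norm{I_j}^2=1/p$. For $j<l$ we have $0\le\ip{I_j}{I_l}\le1/p$, and this inner product vanishes unless the two blocks meet, which has probability at most $2/(p-1)$. So $\E(\ip{\xi_j}{\xi_l}^2)=O(p^{-3})$, again by \eqref{eq:edge}. Moreover, the variables $\ip{\xi_j}{\xi_l}$ with $j<l$ are orthogonal: the product of two different ones is linear in some $\xi_j$ that occurs only once, and so has mean zero. Each of the other two sums in \eqref{eq:gram} has at most $p^2$ terms, and thus a second moment that is $O(1/p)$. It follows that $\norm G^2\overset{P}{\to}1$ and $\ip G{\tilde G}\overset{P}{\to}0$. As $\tilde G$ has the same law as $G$, the lemma is proved.
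\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $\varPhi$ be the distribution function of $N(0,\varUpsilon)$, which is continuous. For each possible value $k$ of $K$ put
$$
T(k)\coloneqq\sqrt{nm}\,(\hat\beta(k)-\hat\beta)-d_{n,m},
$$
and let $F^*(v)\coloneqq\Prob^*(T(K)\le v)$. Fix $v$ and define, for non-random $k$ and $\tilde k$,
$$
g(k,\tilde k)\coloneqq\E\Big(\big(1\{T(k)\le v\}-\varPhi(v)\big)\big(1\{T(\tilde k)\le v\}-\varPhi(v)\big)\Big).
$$
Evaluate the product inside this expectation at $(K,\tilde K)$. Since $K$, $\tilde K$, and the data are independent, we may integrate it first over the draws or first over the data. The two orders give
\begin{equation}\label{eq:fubini}
\E\big((F^*(v)-\varPhi(v))^2\big)=\E\big(g(K,\tilde K)\big).
\end{equation}

We have $p=m/q\to\infty$. By Lemma~\ref{lem:counts}, there is thus a non-random sequence $\eta\to0$ such that $\delta(K-\iota,\tilde K-\iota)\le\eta$ with probability tending to one. Among the finitely many values of $(K,\tilde K)$ that satisfy this inequality, let $(k,\tilde k)$ be one that maximizes $|g|$. Because $|g|\le1$ everywhere, \eqref{eq:fubini} is at most $|g(k,\tilde k)|+o(1)$.

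The weights $k$ and $\tilde k$ are non-random, and $\delta(k-\iota,\tilde k-\iota)\to0$. So $k-\iota$ is smooth, and therefore so is $k$. Also, $\norm k^2=1+\norm{k-\iota}^2\to2$. Theorem~\ref{thm:1}(a), applied to $k$ and to $\iota$, gives
$$
T(k)=\varSigma^{-1}S(k-\iota)+(\norm k^2-2)\,d_{n,m}+o_P(1)=\varSigma^{-1}S(k-\iota)+o_P(1),
$$
and likewise for $\tilde k$. By Theorem~\ref{thm:1}(b), $(T(k),T(\tilde k))$ converges in law to a pair of independent $N(0,\varUpsilon)$ vectors. Hence $g(k,\tilde k)\to0$, and \eqref{eq:fubini} shows that $F^*(v)\overset{P}{\to}\varPhi(v)$ for each $v$.

Uniformity in $v$ comes from P\'olya's theorem, by which distribution functions that converge pointwise to a continuous distribution function converge uniformly \citep[Lemma 2.11]{vanderVaart2000}. Every subsequence has a further subsequence along which, almost surely, $F^*(v)\to\varPhi(v)$ at all $v$ with rational coordinates. By monotonicity and the continuity of $\varPhi$, the convergence then holds at all $v$, and so it is uniform. Thus $\sup_v|F^*(v)-\varPhi(v)|\overset{P}{\to}0$. By \eqref{eq:wg}, the distribution function $F$ of $\sqrt{nm}(\hat\beta-\beta)-d_{n,m}$ also converges uniformly to $\varPhi$. Shifting $v$ by $d_{n,m}$ shows that the supremum in the theorem equals $\sup_v|F^*(v)-F(v)|$, which is therefore $o_P(1)$.
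\end{proof}

\small
\setlength{\bibsep}{2pt}
\end{document}
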